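# Interference Relay Channels with a Zero-Delay or Lookahead Relay: Exact Sum Capacity under Weak Interference

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the sum capacity of the real Gaussian interference relay channel (IRC), in several weak-interference regimes, when its power-limited relay operates without delay or with lookahead. We first give explicit conditions under which zero-delay scalar amplify-and-forward with single-user decoding is optimal among all codes and relay functions. They hold on an open set of all eight channel gains. We then consider symmetric IRCs whose interference-to-noise ratio is at most one sixth of the normalized power received by the relay. If the direct links are sufficiently strong, we obtain the sum capacity with lookahead at every relay power. It is achieved by amplification, possibly combined with a single-level compression. If in addition the interference-to-noise ratio is at most 2, amplification alone is optimal at every relay power, so the zero-delay sum capacity is also determined.

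## I. INTRODUCTION

When two links share a band, a common relay can strengthen the useful signals or cancel part of the interference. Djeumou, Belmega and Lasaulce [1] compared three protocols for this system, the interference relay channel (IRC) of [2]. For zero-delay scalar amplify-and-forward (ZDSAF), they computed the best gain and observed that it may leave relay power unused. For estimate-and-forward (EF), they compared one and two compression levels. These results concern achievable rates. They leave open whether any such protocol is optimal, and whether a better relay could exploit the unused power.

The exact results closest to ours need a relay powerful enough to be equivalent to an additional receive antenna. Above such a power threshold, amplification achieves the capacity of the relay channel without delay [3], and of certain strong-interference IRCs whose relay has two transmit antennas [4]. Tian and Yener [5] obtained the weak-interference sum capacity with unlimited relay power. Other work optimizes linear relays [6], determines degrees of freedom [7][8], approximates capacity with an out-of-band relay [9], or treats one-sided interference with phase fading [10]. To our knowledge, no exact sum capacity was known for a fully connected IRC with fixed gains and weak interference when relay power is the limiting resource.

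The difficulty is that the relay knows the codebooks and may be nonlinear, so the sources might profit from giving their signals a structure that it can exploit. We show when the rate lost by creating such a structure exceeds what the relay can gain from it.

There are three results: 1) an upper bound valid for every relay function, which proves ZDSAF optimal under explicit conditions and without symmetry (Sec. III); 2) an achievable rate for symmetric IRCs with lookahead, obtained by combining amplification with single-level EF (Sec. IV); 3) the sum capacity with lookahead at every relay power, for symmetric IRCs satisfying condition (9) below and having sufficiently strong direct links (Sec. V). Numerical examples follow in Sec. VI.

We use several earlier ideas. The genie comes from the noisy-interference converses [11][12][13]. The form of the rate (8) and of its matching bound appears in the work of Sun et al. [14] on a helper that observes an i.i.d. Gaussian state. Here the relay instead observes a noisy mixture of two codewords chosen by the designer. The achievability proof combines hybrid coding [15] with Costa's coefficient [16]. Transportation inequalities were applied to interference channels in [20]. The new steps are the control of non-Gaussian codebooks in Appendix A and the converse near the saturation power in Appendix D.

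## II. SYSTEM MODEL AND MAIN NOTATIONS

For $i\in\{1,2\}$ and $j=3-i$, the received signals are

$$Y_i=h_{ii}X_i+h_{ji}X_j+h_{ri}X_r+Z_i,\qquad Y_r=h_{1r}X_1+h_{2r}X_2+Z_r. \tag{1}$$

All quantities are real, and the noises are independent, white and standard Gaussian. Source $i$ sends an independent message to destination $i$. The expected powers, averaged over a block of length $n$, are at most $1$ at each source and $P_r$ at the relay.

A *zero-delay* relay sends at time $t$ a function of its observations up to and including time $t$. A relay with *lookahead* may use its whole received block [3]. The corresponding sum capacities, for vanishing average error probability, are $\mathcal C_0\le\mathcal C_\infty$.

*Specific notations.* Rates are in nats, except in Sec. VI. We write $C(x)=\frac12\ln(1+x)$ and $x^+=\max\{x,0\}$, and $\mathsf h$ is differential entropy. We also set

$$\sigma^2=1+h_{1r}^2+h_{2r}^2,\qquad Y_i^0=Y_i-h_{ri}X_r,\qquad E_i=X_i-h_{ir}Z_r .$$

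## III. SUM CAPACITY WITH THE ZDSAF PROTOCOL

Under ZDSAF the relay sends $X_r=gY_r$, where $g^2\sigma^2\le P_r$ and $g$ may have either sign. With $h_{i,g}=h_{ii}+gh_{ir}h_{ri}$, single-user decoding achieves [1, Theorem 3.1]

$$R_{\rm AF}(g)=\sum_{i}C\left(\frac{h_{i,g}^2}{1+g^2h_{ri}^2+(h_{ji}+gh_{jr}h_{ri})^2}\right). \tag{2}$$

Our converse compares an arbitrary code with a scalar *reference model*. Fix $g$ and $q\ge0$ with $g^2\sigma^2+q=P_r$. In this model $X_1,X_2$ are independent standard Gaussian variables, and $X_r=gY_r+W$ with an independent $W\sim\mathcal N(0,q)$. All the following quantities are computed in it.

Let $L_i=Y_i^0+gh_{ri}Y_r$. For a list $\mathcal B$ of linear combinations of source inputs and noises, put

$$v_i(\mathcal B)={\rm Var}(L_i|\mathcal B)+h_{ri}^2q,\qquad \varphi_i(\mathcal B)=\frac{L_i-\mathbb E[L_i|\mathcal B]}{v_i(\mathcal B)} .$$

A *genie* is a signal $S_i=X_i+G_i$. Here $G_i$ is a linear combination of $Z_i$, $Z_r$ and a new standard noise $Z_i'$, the last with a nonzero coefficient, such that

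$$h_{i,g}\,{\rm Cov}(G_i,Y_i)=v_i(X_i). \tag{3}$$

Let $\mathcal A_i=(X_i,G_i,Y_r)$, and define

$$k=\sum_i\frac{h_{ri}^2}{2}\left[\frac1{v_i(\emptyset)}-\frac1{v_i(X_i)}+\frac1{v_i(\mathcal A_i)}\right],\qquad \Lambda=\sum_ih_{ri}\left[\varphi_i(\emptyset)-\varphi_i(X_i)+\varphi_i(\mathcal A_i)\right].$$

The numbers $\lambda,\mu_1,\mu_2$ are given by $\mathbb E[\Lambda|X_1,X_2,Z_r]=\lambda Y_r+\mu_1E_1+\mu_2E_2$.

Let $s_i^+=1/{\rm Var}(G_i)$, and define $s_i^-$ by $C(s_i^-)=I(X_i;Y_j^0,Y_r|X_j,G_j)$. For $s_i\in[s_i^-,s_i^+)$, put

$$p_i=\frac{\mu_i^2(1+s_i)(1+s_i^+)}{2(s_i^+-s_i)},\qquad d_i=\frac{h_{ri}^2}{2}\left[\frac1{v_i(\mathcal A_i)}-\frac1{v_i(X_i,G_i)}\right],$$

except that $d_i=0$ if $s_i\,{\rm Corr}(G_i,Z_r)^2<h_{ir}^2$.

*Theorem 3.1 (Upper bound for arbitrary relay functions):* Suppose that, for some $(g,q)$, some genies and some $s_i\in[s_i^-,s_i^+)$, there is a number $m$ with

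$$\lambda=2gm,\qquad m\ge k+\sum_i(p_i-d_i)^+,\qquad (m-k)q=0. \tag{4}$$

Then

$$\mathcal C_\infty\le\sum_i\left[C\left(\frac{h_{i,g}^2}{v_i(X_i)}\right)+C\left(\frac{h_{ri}^2q}{{\rm Var}(L_i|\mathcal A_i)}\right)\right]. \tag{5}$$

In particular, if $q=0$, then $\mathcal C_0=\mathcal C_\infty=R_{\rm AF}(g)$.

The proof is in Appendix A. The number $m$ is the price of relay power, and $k$ bounds what a unit of nonlinear relay power earns with Gaussian inputs. The terms $p_i-d_i$ account for non-Gaussian codebooks.

*Corollary 3.2 (Low relay power):* Suppose that $R_{\rm AF}'(0)\ne0$ and that some $\rho_1,\rho_2\in(0,1)$ satisfy

$$h_{ir}^2+\frac{h_{ij}^2}{1-\rho_j^2}<\frac{\rho_i^2h_{ii}^2}{(1+h_{ji}^2)^2},\qquad i=1,2. \tag{6}$$

Then, for all sufficiently small $P_r>0$, we have $\mathcal C_0=\mathcal C_\infty=R_{\rm AF}(g)$, where $g=\pm\sqrt{P_r}/\sigma$ has the sign of $R_{\rm AF}'(0)$.

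*Proof:* Take $q=0$, $s_i=s_i^-$ and

$$G_i=\frac{v_i(X_i)}{h_{i,g}}\left(Z_i+\sqrt{\rho_i^{-2}-1}\,Z_i'\right).$$

The left side of (6) is $s_i^-$, and $s_i^+$ tends to the right side as $g\to0$. Hence $k$ and $p_i$ remain bounded. Since $\sigma^2\lambda={\rm Cov}(\Lambda,Y_r)=R_{\rm AF}'(g)$, the number $m=\lambda/(2g)$ tends to $+\infty$. ∎

For $h_{1r}=h_{2r}=0$, (6) is the strict form of the noisy-interference condition of [11][12][13]. Taking instead $h_{12}=h_{21}=h_{2r}=h_{r2}=0$ gives the capacity of the relay channel without delay at small relay power, whenever $0<|h_{1r}|<|h_{11}|$ and $h_{r1}\neq0$.

## IV. TRANSMISSION RATES FOR A HYBRID AF–EF PROTOCOL

From now on the IRC is symmetric: $h_{ii}=h$, $h_{ji}=c$, $h_{ir}=a$ and $h_{ri}=1$. The last gain has been absorbed into $P_r$. Sign changes allow us to take the nonzero gains $a,c$ positive, with $h$ of either sign. Thus $\sigma^2=1+2a^2$. Put

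$$\sigma_1^2=1+a^2,\qquad \beta=\frac{ac}{\sigma_1^2},\qquad N_0=1+\frac{c^2}{\sigma_1^2},$$

$$h_g=h+ag,\qquad y=\beta+g,\qquad V=N_0+q+\sigma_1^2y^2 .$$

If $X_r=gY_r+W$, then

$$Y_i=h_gX_i+yM_i+W+\tilde Z_i,\qquad M_i=aX_j+Z_r,\quad \tilde Z_i=Z_i+\frac{c}{\sigma_1^2}E_j . \tag{7}$$

The variables $M_i$ and $\tilde Z_i$ are uncorrelated, with variances $\sigma_1^2$ and $N_0$. The term $yM_i$ is the disturbance that the relay observes but has not cancelled.

In the hybrid protocol the relay compresses its received block into one codeword $U$, common to both destinations. It transmits $U$ plus a multiple of $Y_r$, and the compression error plays the role of $W$.

*Theorem 4.1 (Hybrid protocol):* Let $q>0$, $g^2\sigma^2+q\le P_r$, $y\ne0$ and $(ah_g+V/y)^2\le\sigma^2(h_g^2+V)$. Then a relay with lookahead achieves the sum-rate

$$R_{\rm H}(g,q)=2C\left(\frac{h_g^2}{V}\right)+2C\left(\frac q{N_0}\right). \tag{8}$$

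The proof is in Appendix B. We call such pairs $(g,q)$ *admissible*. For $q=0$, expression (8) reduces to $R_{\rm AF}(g)$.

## V. SUM CAPACITY AT EVERY RELAY POWER

The unconstrained maximizer of $R_{\rm AF}$ is the second critical point of [1, Theorem 3.2]:

$$g^*=-\beta+\frac{aN_0}{\sigma_1^2(h-a\beta)} .$$

It uses the relay power $P^*=\sigma^2(g^*)^2$. The following is our main result.

*Theorem 5.1 (Sum capacity of the symmetric IRC):* Let $a,c>0$ satisfy

$$6c^2\le1+2a^2. \tag{9}$$

There is $h_0(a,c)$ such that, for $|h|\ge h_0(a,c)$ and every $P_r>0$,

$$\mathcal C_\infty=\max\left\{\max_{g^2\sigma^2\le P_r}R_{\rm AF}(g),\ \sup_{(g,q)\text{ admissible}}R_{\rm H}(g,q)\right\}. \tag{10}$$

Under the same assumptions:

1) If $\beta^2\sigma^2<4N_0$, which holds when $c^2\le2$, then for every $P_r>0$,
$$\mathcal C_0=\mathcal C_\infty=R_{\rm AF}\big(\max\{g^*,-\sqrt{P_r}/\sigma\}\big).$$

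2) If $P_r\ge P^*$, then $\mathcal C_0=\mathcal C_\infty=R_{\rm AF}(g^*)$. If $P_r<P^*$, then $\mathcal C_\infty<R_{\rm AF}(g^*)$.

Appendix C proves the theorem for $\sqrt{P_r}/\sigma\le\beta-|h|^{-1/2}$, and Appendix D treats the remaining powers. The threshold $h_0$ does not depend on $P_r$, but we do not evaluate it.

Part 2 shows that, for these channels, the power left unused in [1] is useless to every protocol. No protocol reaches the maximal sum-rate with less power. In the Gaussian primitive relay channel, by contrast, no finite relay rate gives full cooperation [23].

*Corollary 5.2 (Strong direct links):* Fix $a,c$ satisfying (9), and fix $P_r>0$. As $|h|\to\infty$, we have $\mathcal C_\infty=\ln(h^2/N)+o(1)$, where

$$N=\begin{cases}N_0\left[1+\sigma_1^2\left(\dfrac{\beta^2}{N_0+P_r}-\dfrac1{\sigma^2}\right)\right]&\text{if }N_0+P_r<\beta\sigma\sqrt{P_r},\\[2mm] N_0+\sigma_1^2\left[(\beta-\sqrt{P_r}/\sigma)^+\right]^2&\text{otherwise.}\end{cases}$$

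In the first case, ZDSAF is strictly below $\mathcal C_\infty$ for large $|h|$.

*Proof:* Let $P_r<\beta^2\sigma^2$. For large $|h|$, Appendix C identifies $\mathcal C_\infty$ with the maximum of (8) on $g^2\sigma^2+q=P_r$. On this arc, uniformly,

$$R_{\rm H}-\ln h^2\to-\ln\left[N_0\left(1+\frac{\sigma_1^2(\beta+g)^2}{N_0+P_r-\sigma^2g^2}\right)\right].$$

The unique maximizer of the limit is $-g=\min\{(N_0+P_r)/(\beta\sigma^2),\sqrt{P_r}/\sigma\}$. If $P_r\ge\beta^2\sigma^2$, Appendix D applies and $y\to0$. ∎

## VI. NUMERICAL RESULTS

*A channel solved by ZDSAF.* Let $h=20$, $c=1$, $a=2$ and $P_r=9/16$. Take $g=-1/4$, $q=0$, $s_i=s_i^-$, and the genies of Corollary 3.2 with $\rho_i^2=0.1$. Then

$$s_i\approx5.11,\quad s_i^+\approx22.07,\quad k\approx0.150,\quad p_i\approx0.0154,\quad d_i=0,\quad m\approx0.208 .$$

Condition (4) holds, so the sum capacity is $8.18$ bits, against $7.65$ bits without the relay. The inequalities are strict. ZDSAF therefore remains optimal under small, arbitrary perturbations of the eight gains and of $P_r$.

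*The value of compression.* Let $c^2=100$ and $a^2=400$. The table gives the sum-rate gain over the channel without relay, in bits, in the limit of Corollary 5.2.

| $P_r$ | 1 | 10 | 100 | 200 |
|---|---|---|---|---|
| Best ZDSAF | 0.21 | 0.72 | 3.38 | 6.34 |
| Sum capacity with lookahead | 0.85 | 3.11 | 5.77 | 6.34 |

The limiting gain at saturation is $\log_2[(1+c^2)/N_0]$, which is unbounded over the channels satisfying (9).

## VII. CONCLUSION

ZDSAF with single-user decoding achieves the sum capacity of an open set of Gaussian IRCs. For symmetric channels satisfying (9) with sufficiently strong direct links, amplification and one compression level suffice at every relay power when the relay has lookahead. We have not determined $\mathcal C_0$ where the hybrid protocol outperforms ZDSAF, nor the sum capacity of asymmetric channels at all powers. Our upper bounds also apply to a strictly causal relay, but we do not claim that they are tight for it.

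## APPENDIX A
### PROOF OF THEOREM 3.1

**Definitions and notations**

In the converse proofs, signals are vectors of length $n$, with $\langle U,U'\rangle=\frac1n\mathbb E[U^{\mathsf T}U']$ and $\|U\|^2=\langle U,U\rangle$. Entropies, mutual informations and relative entropies are divided by $n$. A superscript $\circ$ marks a value in the reference model.

By Fano's inequality, it suffices to bound $\sum_iI(X_i;Y_i)$ for independent inputs and an arbitrary function $X_r$ of $Y_r$. We may subtract the input means, shifting the argument of the relay function accordingly.

We may also assume $\|X_i\|=1$. Indeed, append one channel use in which the relay is silent and each source spends its remaining energy on a symbol of independent random sign. This changes the bound by a factor $1+1/n$.

A *linear form* is a scalar linear combination of source inputs and Gaussian noises. Inner products of linear forms now equal their reference covariances. For the actual code, set

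$$W=X_r-gY_r,\qquad w=\|W\|^2,\qquad \omega=\langle W,Y_r\rangle .$$

The relay power constraint becomes

$$2g\omega+w\le q. \tag{11}$$

For a standard Gaussian vector $Z$, define

$$D_i(s)=C(s)-I(X_i;\sqrt sX_i+Z),\qquad \delta_i(s)=\frac1{1+s}-\big\|X_i-\mathbb E[X_i|\sqrt sX_i+Z]\big\|^2 .$$

Thus $\delta_i(s)\ge0$ is the squared distance between the conditional mean and the reference linear estimate.

*Lemma A.1:* For $0\le s<s'$,

$$D_i(s')-D_i(s)\ge\frac{(1+s)(s'-s)}{2(1+s')}\,\delta_i(s). \tag{12}$$

If $s>0$, then also $D_i(s')\ge rD_i(s)$, where $r=\frac{s'(1+s)}{s(1+s')}>1$.

*Proof:* An observation at signal-to-noise ratio (SNR) $s'$ is equivalent to two observations with independent noises, at SNRs $s$ and $s'-s$. The second adds at most $C\big((s'-s)[(1+s)^{-1}-\delta_i(s)]\big)$. Concavity of $C$ gives (12).

Costa's theorem [17] states that $\exp(2\mathsf h(X_i+\sqrt tZ))$ is concave in $t$. Taking its perspective shows that $(1+s)(1-e^{-2D_i(s)})$ is convex in $s$. This function vanishes at $0$, so

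$$1-e^{-2D_i(s')}\ge r(1-e^{-2D_i(s)})\ge1-e^{-2rD_i(s)}.\qquad∎$$

*Lemma A.2:* For $s\ge h_{ir}^2$ there is a random vector $F_i$ with $\|F_i\|^2\le w$ and

$$|\langle W,E_i\rangle|\le(1+s)\|F_i\|\sqrt{\delta_i(s)} .$$

If $s\,{\rm Corr}(G_i,Z_r)^2\ge h_{ir}^2$, it can be chosen so that $\|F_i\|\le\|\mathbb E[W|X_i,G_i]\|$.

*Proof:* If $h_{ir}=0$, take $F_i=0$. Otherwise let $t=h_{ir}^2/s$. Split $Z_r$ into independent Gaussian parts $B$ and $Z_r-B$, where $B$ has variance $t$.

Put $T=h_{ir}X_i+B$ and $F_i=\mathbb E[W|X_i,B]$. Since $Y_r-T$ is independent of $(X_i,B)$, the vector $F_i$ is a function of $T$. Since $\mathbb E[B|X_1,X_2,Z_r]=tZ_r$,

$$\langle W,E_i\rangle=\left\langle F_i,X_i-\frac{h_{ir}}tB\right\rangle=(1+s)\left\langle F_i,\ \mathbb E[X_i|T]-\frac{h_{ir}T}{h_{ir}^2+t}\right\rangle .$$

The last vector has squared norm $\delta_i(s)$, which proves the bound.

Under the additional hypothesis, let $B$ be the conditional mean of $Z_r$ given $G_i$ plus an independent Gaussian noise of suitable variance. Then $F_i$ is a conditional expectation of $\mathbb E[W|X_i,G_i]$. ∎

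**The converse**

Because $X_r$ is a function of $Y_r$, we have $\mathsf h(Y_i,Y_r|X_i,G_i)=\mathsf h(Y_i^0,Y_r|X_i,G_i)$. Hence

$$I(X_i;Y_i,S_i)=I(X_i;S_i)-\mathsf h(Y_i^0,Y_r|X_i,G_i)+\mathsf h(Y_i|S_i)+\mathsf h(Y_r|Y_i,X_i,G_i). \tag{13}$$

By (3), $S_i-Y_i/h_{i,g}$ is independent of $(X_i,Y_i)$ in the reference model, so $X_i-Y_i-S_i$ is a Markov chain there. The reference value $\Psi_i$ of the right side of (13) is therefore

$$\Psi_i=I^\circ(X_i;Y_i)+\mathsf h^\circ(Y_i|\mathcal A_i)-\mathsf h^\circ(Y_i^0|\mathcal A_i),$$

which is the $i$-th term of (5). The first two terms of (13) together equal their reference value plus $D_j(s_j^-)-D_i(s_i^+)$.

Bound the last two entropies by cross-entropies with the reference densities $p$. By Bayes' rule and the Markov chain, $p(y_i|S_i)\,p(y_r|y_i,x_i,G_i)$ equals

$$\frac{p(y_i)\,p(y_i|\mathcal A_i)}{p(y_i|x_i)}$$

times a factor not involving $y_i$. The expected logarithm of that factor has its reference value. Since $Y_i=L_i+h_{ri}W$, each remaining factor satisfies

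$$-\tfrac1n\mathbb E\ln p(Y_i|\mathcal B)=\mathsf h^\circ(Y_i|\mathcal B)+h_{ri}\langle\varphi_i(\mathcal B),W\rangle+\frac{h_{ri}^2(w-q)}{2v_i(\mathcal B)} . \tag{14}$$

We can improve the bound on the last entropy in (13). Its reference regression residual is $\ell+\kappa W$, where the linear form $\ell$ is orthogonal to $X_i$ and $G_i$. Thus $\ell$ involves only $X_j$ and Gaussian noises uncorrelated with $G_i$. It is consequently independent of $(X_i,G_i)$.

Subtract $h_{ri}\bar F_i$ from $Y_i$ before regressing, where $\bar F_i=\mathbb E[W|X_i,G_i]$. The squared norm of the residual decreases by $\kappa^2\|\bar F_i\|^2$, and the cross-entropy decreases by

$$\frac{h_{ri}^2}2\left[\frac1{v_i(\mathcal A_i)}-\frac1{v_i(X_i,G_i)}\right]\|\bar F_i\|^2\ge d_i\|F_i\|^2 .$$

Here $F_i$ is given by Lemma A.2 at $s=s_i$, which is allowed because $s_i^-\ge h_{ir}^2$.

Summing over $i$ and using the monotonicity of $D_i$, we obtain

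$$\sum_i[I(X_i;Y_i)-\Psi_i]\le\lambda\omega+k(w-q)+\sum_i\left[\mu_i\langle W,E_i\rangle-D_i(s_i^+)+D_i(s_i)-d_i\|F_i\|^2\right].$$

Apply (12) and Lemma A.2, and maximize over $\sqrt{\delta_i(s_i)}$. The $i$-th bracket is then at most $(p_i-d_i)\|F_i\|^2\le(p_i-d_i)^+w$.

Since $m\ge k\ge0$, (11) gives $\lambda\omega\le m(q-w)$. By (4), the right side is therefore at most $(m-k)q=0$. ∎

## APPENDIX B
### PROOF OF THEOREM 4.1

In the reference model, let $U=\kappa Y_r+W$ with $\kappa=yq/(N_0+q)$. Then $X_r=U+(g-\kappa)Y_r$.

*Codebook generation.* Draw the source codebooks i.i.d. Gaussian, each at rate $R$. Draw relay codewords $u(l)$ i.i.d. from the law of $U$, at a rate $R_0>I(U;Y_r)$.

*Encoding procedure.* The relay selects $l$ with probability proportional to $p(y_r|u(l))$, and sends $u(l)+(g-\kappa)y_r$.

The soft-covering lemma [21] states that, for $R_0>I(U;Y_r)$, the uniform mixture of the laws $p(\cdot|u(l))$ approaches the i.i.d. law of $Y_r$ in expected total variation. Up to a vanishing probability, we may therefore assume that the selected codewords and the channel outputs are i.i.d. according to the reference model. In that model all other codewords are independent of them.

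*Decoding procedure.* Destination $i$ seeks a unique message for which, for some $l$, both

$$\frac1n\ln\frac{p(x_i,u,y_i)}{p(x_i)p(u,y_i)}\qquad\text{and}\qquad\frac1n\ln\frac{p(x_i,u,y_i)}{p(x_i)p(u)p(y_i)}$$

exceed their reference means minus a small constant. The true pair passes with probability tending to one.

The union bound excludes wrong messages with the true index if $R<I(X_i;U,Y_i)$. It excludes wrong messages with a wrong index if $R+R_0<I(X_i;U,Y_i)+I(U;Y_i)$. Each user thus achieves

$$I(X_i;U,Y_i)-[I(U;Y_r)-I(U;Y_i)]^+ . \tag{15}$$

To meet the power constraints, reduce the powers slightly and replace any block of excessive energy by zero. Then fix the codebooks and the relay's randomness.

We have ${\rm Cov}(U,Y_i)=\kappa(ah_g+V/y)$ and ${\rm Cov}(U,Y_r)=\kappa\sigma^2$. Admissibility therefore gives $I(U;Y_i)\le I(U;Y_r)$, and (15) equals

$$I(X_i;Y_i)+I(U;Y_i|X_i)-I(U;Y_r|X_i).$$

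Given $X_i$, (7) is Costa's channel with state $yM_i$, input power $q$ and noise variance $N_0$, and $U$ is his auxiliary variable. The last two terms therefore sum to $C(q/N_0)$ [16]. ∎

## APPENDIX C
### PROOF OF THEOREM 5.1 AWAY FROM SATURATION

Let $H=|h|$. Here and in Appendix D, $K$ denotes positive constants depending only on $(a,c)$. The terms $O(\cdot)$ and $o(1)$, as $H\to\infty$, are uniform in $P_r$, $n$ and the code.

Suppose $\sqrt{P_r}/\sigma\le\beta-H^{-1/2}$. On the arc $g^2\sigma^2+q=P_r$, $q\ge0$, we have $y\ge H^{-1/2}$, and $g,q,V$ are bounded. As $\sigma>a$ and $V/y=O(H^{1/2})$, every point with $q>0$ is admissible for large $H$. Hence the maximum of (8) on the arc is achievable. Let $(g,q)$ attain it.

We apply Theorem 3.1 with

$$G_i=\frac V{h_gy}\left(\beta Z_i+Z_r+\sqrt{1+\beta^2}\,Z_i'\right),\qquad s_i=2(a^2+c^2).$$

This genie satisfies (3) and is uncorrelated with $\tilde Z_i$. Thus ${\rm Var}(L_i|\mathcal A_i)=N_0$, the right side of (5) is $R_{\rm H}(g,q)$, and

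$$\sigma^2\lambda=\partial_gR_{\rm H},\qquad k=\partial_qR_{\rm H}.$$

Optimality on the arc gives $\lambda=2gk$ if $q>0$, and $\lambda/(2g)\ge k$ if $q=0$. It remains to verify that $s_i\in[s_i^-,s_i^+)$ and $p_i\le d_i$.

Given $G_i$, the covariance matrix of $(Z_i,Z_r)$ is at least half the identity, so $s_j^-\le s_j$. Also $s_i^+\ge H/K$. The squared correlation of $G_i$ with $Z_r$ is $t=1/(2+2\beta^2)\le\frac12$, and $s_it\ge a^2$ because $a\beta\le c$.

Put $x=(N_0+q)/V$ and

$$\Theta=\frac1{N_0+q}-\frac1V=\frac{\sigma_1^2y^2}{V(N_0+q)}\ge\frac1{KH}.$$

Then

$$2d_i=\frac1{N_0+q}-\frac1{N_0+q+y^2(\sigma_1^2-t)}\ge\frac{\sigma^2}{2\sigma_1^2}\,\Theta .$$

From (7), $\Lambda=\sum_i[L_i/(h_g^2+V)-yM_i/V+\Theta\tilde Z_i]$. Using $M_1+M_2=Y_r+Z_r$ and $\sigma^2Z_r=Y_r-a(E_1+E_2)$, we find

$$\mu_i=\frac{ay}{\sigma^2V}+\frac{c\,\Theta}{\sigma_1^2}+O(1/H).$$

The square of the first term is $\Theta xa^2/(\sigma^4\sigma_1^2)$. That of the second is at most $\Theta(1-x)c^2/(\sigma_1^4N_0)$. The Cauchy–Schwarz inequality gives

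$$\frac{p_i}{d_i}\le(\sigma^2+2c^2)\left[\frac{2a^2}{\sigma^6}+\frac{2c^2}{\sigma^2(1+a^2+c^2)}\right]+o(1).$$

By (9) and $\sigma^4\ge8a^2$, the first product is at most $1/3$. The second is strictly less than $4c^2/\sigma^2\le2/3$. Hence $p_i\le d_i$ for large $H$, which proves (10) in this range.

Along the arc,

$$\frac{dR_{\rm H}}{dg}=-\frac{2\sigma_1^2y}V\left[1+\frac{\sigma^2gy}{N_0+q}\right]+O(1/H).$$

Since $gy\ge-\beta^2/4$, this derivative is negative when $\beta^2\sigma^2<4N_0$ and $H$ is large. The maximum is then at $g=-\sqrt{P_r}/\sigma$, $q=0$, which proves part 1 in this range. Finally, $\beta^2\sigma^2<2c^2$, so $c^2\le2$ is sufficient. ∎

## APPENDIX D
### PROOF OF THEOREM 5.1 NEAR AND ABOVE SATURATION

Suppose $\sqrt{P_r}/\sigma>\beta-H^{-1/2}$. The price of relay power tends to zero at $P^*$, so Theorem 3.1 no longer suffices. Take $q=0$ and

$$g=\max\{g^*,-\sqrt{P_r}/\sigma\},\quad \varepsilon=g-g^*\in[0,2H^{-1/2}],\quad \nu=\varepsilon H^{-1/4},\quad \zeta=H^{-2}+\nu .$$

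Let $s=2(a^2+c^2)$ and $\Gamma=\sum_i[D_i(2s)-D_i(s)]$. Lemma A.1 gives $D_i(2s)\le K\Gamma$ and $\delta_i(s)\le K\Gamma$. By Lemma A.2, every linear form $\ell$ satisfies

$$\left|\langle\ell,W\rangle-\sigma^{-2}\langle\ell,Y_r\rangle\,\omega\right|\le K\|\ell\|\sqrt{w\Gamma}. \tag{16}$$

If $\varepsilon>0$, then $g^2\sigma^2=P_r$ and $g<0$, so (11) gives $\omega\ge w/K$.

Fix $i$. We shall prove that

$$\Phi:=I(X_i;Y_i)-C(h_g^2/V)+D_i(2s)-D_j(s)\le\Gamma/2. \tag{17}$$

Summing (17) over $i$ gives $\mathcal C_\infty\le R_{\rm AF}(g)$. This completes (10) and part 1. It also gives part 2, since $R_{\rm AF}(g)<R_{\rm AF}(g^*)$ for $\varepsilon>0$ and capacity is nondecreasing in $P_r$.

Below, $\mathsf D(\cdot)$ is the relative entropy of a variable's actual law with respect to its reference law.

**Step 1: splitting the direct link**

Let $\alpha=h_g/V$ and $X=\alpha X_i$. Write $Z_i=B_1$ for a Brownian motion $B$, and put

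$$S_u=uX+B_u,\qquad u_0=2s/\alpha^2,\qquad u_1=u_0+2\nu,\qquad L=L_i-S_{u_1}.$$

For $u\in[u_0,u_1]$, define $A_u=(L+W,S_u)$ and $T_u=(L,S_u,Y_r)$. The output $Y_i$ is a function of $A_{u_1}$, and $(A_u,Y_r)$ is equivalent to $T_u$.

Set $V'=V-u_1$, $N'=N_0-u_1$ and $a'=a/\alpha$. By (7),

$$L=V'X+y(Y_r-a'X)+(\tilde Z_i-B_{u_1}).$$

In the reference model, $A_u$ shows $X$ with precision $V'+u$, so $I^\circ(X;A_{u_1})=C(h_g^2/V)$. The inverse covariance matrix of $(X,Y_r)$ given $A_u$ has entries

$$J_{xx}=\alpha^{-2}+u+\frac{a'^2}{\sigma_1^2}+\frac{(V'-a'y)^2}{N'},\qquad J_{rr}=\frac{V'}{\sigma_1^2N'},\qquad J_{xr}=\frac{V'(h-a\beta)}{N'h_g}\,\varepsilon .$$

Thus $J_{xx}\to N_0$, $J_{rr}\to\sigma_1^{-2}$ and $J_{xr}=(1+o(1))\varepsilon$. Also

$$\Omega:={\rm Var}^\circ(L|S_u,Y_r)\ge\frac{(V'-a'y)^2}{\alpha^{-2}+u+a'^2/\sigma_1^2}\ge\frac1{K\zeta}.$$

The reference estimate of $X$ from $T_u$ has coefficient $\gamma=-J_{xr}/J_{xx}=O(\varepsilon)$ on $Y_r$, and $\gamma'=1/N_0+o(1)$ on $L$. Let $\xi_u$ be $\mathbb E[X|T_u]$ minus this estimate, and put $\Delta(u)=\mathsf D(T_u)-D_i(2s)$. Since $\mathsf D(T_u)\ge\mathsf D(S_u)\ge D_i(2s)$, we have $\Delta\ge0$.

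Given $X$, the vector $T_u$ shows $X_j$ at SNR $a^2+c^2/(1-u_1)\le s$. Hence

$$I(X;T_u)\le I^\circ(X;T_u)-\Delta(u)-D_i(2s)+D_j(s). \tag{18}$$

The I-MMSE identity [18] states that the derivative of mutual information with respect to the SNR of a Gaussian observation is half the minimum mean-square error. It also holds with side information independent of the added noise. It gives $\Delta'(u)=\frac12\|\xi_u\|^2$.

If $\varepsilon=0$, then $u_1=u_0$ and $J_{xr}=0$, so $I^\circ(X;T_{u_0})=C(h_g^2/V)$. In that case (18) gives $\Phi\le0$. Assume from now on that $\varepsilon>0$.

**Step 2: the information lost by not observing $Y_r$**

Fix $u\in[u_0,u_0+\nu]$ and write $\xi=\xi_u$, $\Delta=\Delta(u)$. Let $\mathcal F_\tau=(A_u,\tau Y_r+B'_\tau)$, where $B'$ is a new Brownian motion.

Estimate $Y_r$ and $X$ from $\mathcal F_\tau$ with the reference coefficients. The residuals are $r=\ell-\kappa W$ and $r'=\ell'-\kappa'W$, where $\ell,\ell'$ are linear forms. They satisfy

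$$\frac1{J_{rr}+\tau}\le\|\ell\|^2\le\frac K{1+\tau},\qquad \kappa^2\le\frac{K\zeta}{1+\tau},\qquad \|\ell'\|+|\kappa'|\le K .$$

The bounds on $\kappa,\kappa'$ follow from Cauchy–Schwarz. Indeed, given the other two observations, $L$ has reference variance at least $\Omega$, while $L-V'X$ has bounded variance.

Put $\eta=\mathbb E[r|\mathcal F_\tau]$ and $\tilde Y=r-\eta=Y_r-\mathbb E[Y_r|\mathcal F_\tau]$. Let $b=-J_{xr}/(J_{rr}+\tau)$. Applying I-MMSE to $Y_r$, with and without the side information $X$, gives

$$I(X;Y_r|A_u)\ge\frac12\int_0^\infty\big\|\mathbb E[\tilde Y|X,\mathcal F_\tau]\big\|^2d\tau\ge\int_0^\infty\left[b\langle\tilde Y,X\rangle-\frac{b^2}2\|r'\|^2\right]d\tau . \tag{19}$$

The second inequality uses $\|z\|^2\ge2\langle z,br'\rangle-\|br'\|^2$. Both are equalities in the reference model.

In $\langle\tilde Y,X\rangle$ we may replace $X$ by $\mathbb E[X|T_u]$. The vector $\tilde Y$ is orthogonal to $L+W$ and $S_u$. Moreover $\langle\ell,\xi\rangle=0$, because $\ell$ is a combination of the components of $T_u$ and an independent noise. Therefore

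$$\begin{aligned}\langle\tilde Y,X\rangle&=\gamma\|\tilde Y\|^2-\gamma'\langle\tilde Y,W\rangle+\langle\tilde Y,\xi\rangle\\&=\gamma\left(\|\ell-\kappa W\|^2-\|\eta\|^2\right)-\gamma'\langle\ell-\kappa W-\eta,W\rangle-\langle\kappa W+\eta,\xi\rangle .\end{aligned}$$

Insert this in (19), and let $\mathcal E^2=\int_0^\infty\|\eta\|^2d\tau$. Since $|b|\le K\varepsilon/(1+\tau)$,

$$I^\circ(X;Y_r|A_u)-I(X;Y_r|A_u)\le\langle\Lambda_1,W\rangle+K\varepsilon(\|\xi\|+\sqrt w)(\mathcal E+\sqrt{\zeta w})+K\varepsilon^2(\mathcal E^2+w), \tag{20}$$

where

$$\Lambda_1=\int_0^\infty\left[b(\gamma'+2\gamma\kappa)\ell-b^2\kappa'\ell'\right]d\tau .$$

We have $\|\Lambda_1\|\le K\varepsilon$. As $b<0$ and $\langle\ell,Y_r\rangle=\|\ell\|^2$, we also have $\langle\Lambda_1,Y_r\rangle\le-\varepsilon/K$.

**Step 3: a bound on $\mathcal E$**

We use a mismatched-estimation argument in the manner of [22]. Let $e$ be the residual $r$ at $\tau=0$, and let $v$ be its reference variance. Then

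$$\|r\|^2=\frac{\|e\|^2+v^2\tau}{(1+v\tau)^2},\qquad \frac12\int_0^{t}\|\tilde Y\|^2d\tau=I(Y_r;\mathcal F_t|A_u)\ge\mathsf h(Y_r|A_u)-\frac12\ln\frac{2\pi \mathrm e}t .$$

Integrate $\|\eta\|^2=\|r\|^2-\|\tilde Y\|^2$ and let $t\to\infty$. This yields

$$\frac{\mathcal E^2}2\le\frac12\ln(2\pi v)+\frac{\|e\|^2}{2v}-\mathsf h(Y_r|A_u)=\mathsf D(A_u,Y_r)-\mathsf D(A_u).$$

Let $\ell_0$ be the reference residual of $L$ given $(S_u,Y_r)$. It is orthogonal to $Y_r$, and $\|\ell_0\|^2=\Omega$. Adding $W$ to $L$ preserves the entropy of $T_u$, so

$$\mathsf D(A_u,Y_r)=\mathsf D(T_u)+\frac{2\langle\ell_0,W\rangle+w}{2\Omega}.$$

Using (16) and $\mathsf D(A_u)\ge D_i(2s)$, we obtain

$$\mathcal E^2\le K(\Delta+\Gamma+\zeta w). \tag{21}$$

**Step 4: restoring the direct link**

With $r'$ taken at $\tau=0$,

$$I(X_i;Y_i)\le I(X;T_u)-I(X;Y_r|A_u)+C\big((u_1-u)\|r'\|^2\big).$$

In the reference model the right side equals $C(h_g^2/V)$. By concavity, its last term exceeds its reference value by at most $\langle\Lambda_2,W\rangle+K\nu w$, for a linear form with $\|\Lambda_2\|\le K\nu$. Since $\nu=o(\varepsilon)$ and $\omega\ge w/K$, (16) gives

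$$\langle\Lambda_1+\Lambda_2,W\rangle\le-\varepsilon w/K+K\varepsilon\sqrt{w\Gamma}.$$

Combine this with (18), (20) and (21). The terms of order $\varepsilon\sqrt{w(\Delta+\Gamma)}$ total at most $(\Delta+\Gamma)/8+K\varepsilon^2w$. The terms $\varepsilon^2w$, $\varepsilon\sqrt\zeta\,w$ and $\nu w$ are $o(1)\varepsilon w$. For large $H$ and every $u\in[u_0,u_0+\nu]$, it follows that

$$\Phi\le\frac\Gamma4-\frac34\Delta(u)-\frac{\varepsilon w}K+K\varepsilon\|\xi_u\|\sqrt{\Delta(u)+\Gamma+\zeta w}. \tag{22}$$

Suppose, for a contradiction, that $\Phi>\Gamma/2$. Then (22) forces $\Delta$ to grow quickly. The next step limits that growth.

**Step 5: an upper bound on $\Delta(u_0+\nu)$**

Apply (13) and (14) without a genie, retaining the relative entropy of $Y_i$. This gives

$$\mathsf D(Y_i)\le-\Phi+D_i(2s)+\langle\Lambda_3,W\rangle+Kw,\qquad \Lambda_3=\varphi_i(\emptyset)-\varphi_i(X_i)+\varphi_i(X_i,Y_r).$$

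Here $\|\Lambda_3\|\le K$ and $\langle\Lambda_3,Y_r\rangle=\frac12R_{\rm AF}'(g)<0$. By (16), $\mathsf D(Y_i)\le K(w+\Gamma)$.

Let $\mathcal W(\cdot)$ be the quadratic Wasserstein distance, divided by $\sqrt n$, between a variable's actual and reference laws. Talagrand's inequality [19] states that $\mathcal W^2\le2v\mathsf D$ when the reference law is white Gaussian of variance $v$. Hence $\mathcal W(Y_i)\le KH\sqrt{w+\Gamma}$.

By (7), $Y_i=VX+(yM_i+\tilde Z_i)+W$. Removing $W$ costs at most $\sqrt w$ in this distance. The term in parentheses is independent of $X$ and has relative entropy at most $D_j(s)\le K\Gamma$. Replacing it by a Gaussian vector therefore costs at most $K\sqrt\Gamma$. For a standard Gaussian $Z$, we get

$$\mathcal W(\sqrt VX+Z)\le KH\sqrt{w+\Gamma}. \tag{23}$$

Take $u=u_0+\nu$. An invertible linear map takes $T_u$ to $(\sqrt JX,0,0)+\mathbf N$, where $\mathbf N$ is independent of $X$ and has identity reference covariance. Here

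$$J=V'+u+J_{xr}^2/J_{rr}=V-\nu+O(\varepsilon^2).$$

As $\varepsilon^2=o(\nu)$, we can write $J=(1-\theta)V$ with $\theta=(1+o(1))\nu/V$.

The vector $\mathbf N$ is a Gaussian observation of $X_j$ at SNR $a^2+c^2+o(1)$. We can therefore write $\mathbf N=\mathbf N'+\sqrt\theta\,\mathbf Z$, where $\mathbf Z$ is independent standard Gaussian and $\mathbf N'$ shows $X_j$ at SNR at most $s$. Talagrand's inequality for $\mathbf N'$, together with (23), gives

$$\mathcal W\big((\sqrt JX,0,0)+\mathbf N'\big)\le KH\sqrt{w+\Gamma}.$$

By convexity of relative entropy, adding $\sqrt\theta\,\mathbf Z$ to two laws at distance $\mathcal W$ leaves them at relative entropy at most $\mathcal W^2/(2\theta)$. Consequently

$$\Delta(u_0+\nu)\le KH^2(w+\Gamma)/\nu. \tag{24}$$

**Step 6: contradiction**

Put $F(u)=\Delta(u)+\Gamma+\varepsilon w$. From (22) and $\Phi>\Gamma/2$,

$$F(u)<K\varepsilon\|\xi_u\|\sqrt{F(u)+\zeta w}.$$

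In particular $F>0$, because $F=0$ would make both sides vanish. Since $F'=\frac12\|\xi_u\|^2$,

$$1\le K\varepsilon^2\left(\frac1F+\frac{\zeta w}{F^2}\right)F' .$$

Integrate over $[u_0,u_0+\nu]$. Using (24) and $F(u_0)\ge\varepsilon(w+\Gamma)$, we obtain

$$\nu\le K\varepsilon^2\ln\frac{KH^2}{\varepsilon\nu}+K\varepsilon\zeta .$$

Dividing by $\varepsilon$ gives

$$H^{-1/4}\le K\varepsilon\ln(H/\varepsilon)+K\zeta\le KH^{-1/2}\ln H,$$

which is false for large $H$. This proves (17) and completes the proof of Theorem 5.1. ∎
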